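# A short proof of the error bound for quantized optimal stopping under partial observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Saporta, Dufour and Nivot approximate the value of a partially observed optimal stopping problem by two successive quantizations, and bound the resulting error. We give a short, self-contained proof of their bound by evaluating the exact value functions along the approximate filter. The argument needs no lower bound on the observation density, and it replaces constants that grow exponentially with the horizon by constants independent of it.

## 1 Introduction

This paper concerns the numerical method of de Saporta, Dufour and Nivot [4] for stopping a Markov chain of which only one component is observed. The method quantizes a reference measure on the hidden state space, so that the filter becomes finite dimensional. It then quantizes the pair formed by this filter and the observation, as Pham, Runggaldier and Sellami [8] had done for finite hidden chains. The main result of [4], which combines its Theorems 2.2, 3.7 and 3.9, bounds the error on the value in terms of the two quantization errors.

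In [4], the value is identified through two auxiliary control models and the general theory of partially observed decision processes. The exact and quantized Bayes operators are then estimated for each observation separately, which requires a lower bound on the observation density. Lipschitz regularity is propagated through both Bellman recursions, and each discretization has its own error induction. Later work treats related discretizations for a signal observed through a channel, over an infinite horizon. In [5], the effect of quantizing the hidden state is estimated policy by policy. In [3], the distance between two filter kernels is bounded with no lower bound on the likelihood; this is the closest precedent for our Lemma 3.1.

Our proof rests on three observations. First, a stopping rule that does not stop at once depends on the initial state only through the first transition. Hence the exact continuation values are Lipschitz, with no recursion on constants. Second, the denominator of the Bayes operator is also the density against which that operator is integrated, so it cancels. Third, the computed values can be compared directly with the *exact* value functions evaluated along the *approximate* filter. One induction then controls both errors, and no regularity of the approximate Bellman operator is needed.

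The tools are classical. The representation of the value as a supremum of linear functionals of the filter goes back to Smallwood and Sondik [9]. The normalization inequality (6) is standard in filtering, see for instance [6, 7]. The induction is that of Bally, Pagès and Printems [1, 2], with an added consistency term. Our contribution is the way they are combined, and we prove each of them in the form we use.

Section 2 sets up the problem and establishes the regularity of the value functions. Section 3 proves the error bound and deduces the statements of [4]. Section 4 gives an example that clarifies the constants in those statements. The dynamic programming principle is proved in the Appendix.

## 2 Problem formulation

We first fix the notation. For a bounded Lipschitz function $f$ on a metric space, $L_f$ is its least Lipschitz constant and $\|f\|_{\mathbb L}=\|f\|_{\sup}+L_f$. Products carry the sum of the distances unless stated otherwise. A measure written in place of a variable means integration in that variable, as in $\alpha(\theta,y)=\int\alpha(x,y)\,\theta(dx)$.

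Let $\mathbb X\subset\mathbb R^m$ and $\mathbb Y\subset\mathbb R^n$ be Borel sets. For a finite signed measure $\mu$ on $\mathbb X$, put
$$\|\mu\|_*=\sup\Big\{\int\varphi\,d\mu:\ \|\varphi\|_{\mathbb L}\le1\Big\}.$$
This norm is at most the total mass of $|\mu|$, and equals $1$ on the set $\mathcal P(\mathbb X)$ of probability measures. Points of $E=\mathcal P(\mathbb X)\times\mathbb Y$ are written $\psi=(\theta,y)$, and
$$d(\psi,\psi')=\|\theta-\theta'\|_*+|y-y'|.$$
If $\alpha$ is bounded and Lipschitz on $\mathbb X\times\mathbb Y$, changing first $\theta$ and then $y$ gives
$$|\alpha(\psi)-\alpha(\psi')|\le\|\alpha\|_{\mathbb L(\mathbb X\times\mathbb Y)}\,d(\psi,\psi').\tag{1}$$

### 2.1 Optimal stopping

Let $(X_t,Y_t)$ be a Markov chain on $\mathbb X\times\mathbb Y$ with kernel $R$, of which only $Y_t$ is observed. Let $H$ be a bounded measurable reward. Denote by $\mathcal T_k$ the set of measurable rules $\tau=\tau(Y_1,\dots,Y_k)\in\{0,\dots,k\}$ for which $\{\tau=t\}$ depends only on $Y_1,\dots,Y_t$. Set
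$$J_\tau(x,y)=\mathbb E_{x,y}[H(X_\tau,Y_\tau)].$$
Given a horizon $N_0$ and an initial state $(\mathbf x,\mathbf y)$, the value to be computed is
$$\overline{\mathcal H}=\sup_{\tau\in\mathcal T_{N_0}}J_\tau(\mathbf x,\mathbf y).$$
This is also the value of the weak formulation in [4]. Indeed $Y_0$ is deterministic, so on any probability space a stopping time of the observations, bounded by $N_0$, is almost surely given by such a rule.

The assumptions of [4] are as follows.

**Assumption A.** There are $\lambda\in\mathcal P(\mathbb X)$, $\nu\in\mathcal P(\mathbb Y)$ and a measurable $r\ge0$ such that

- (A1) $R(du,dv\,|\,x,y)=r(u,v,x,y)\,\lambda(du)\,\nu(dv)$;
- (A2) $\lambda$ has a finite moment of some order larger than $2$.

**Assumption B.** For positive constants $\bar r$ and $L_r$, one has $r\le\bar r$ and
$$|r(u,v,x,y)-r(u',v,x',y')|\le L_r\big(|u-u'|+|x-x'|+|y-y'|\big).$$

**Assumption C.** For some $\delta>0$, one has $r(\lambda,v,x,y)\ge1/\delta$ everywhere.

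**Assumption D.** The reward $H$ is bounded and Lipschitz on $\mathbb X\times\mathbb Y$.

We assume (A1), B and D throughout. Assumption (A2) serves only to make the quantization error tend to zero, and Assumption C only to define the constants of [4]. We write
$$h=\|H\|_{\sup},\qquad c_H=h+L_H,\qquad c_R=h(1+L_r),\qquad c=\max\{c_H,c_R\}.$$
By (1), the function $\psi\mapsto H(\psi)$ is $c_H$-Lipschitz on $E$.

### 2.2 Completely observed problem

The Bayes operator, the filter kernel and the Bellman operator are
$$\Phi(v,\psi)(du)=\frac{r(u,v,\psi)}{r(\lambda,v,\psi)}\,\lambda(du),$$
$$Sf(\psi)=\int f\big(\Phi(v,\psi),v\big)\,r(\lambda,v,\psi)\,\nu(dv),\qquad \mathfrak Bf=\max\{H,Sf\}.$$
Where the denominator vanishes, we set $\Phi(v,\psi)=\lambda$.

**Theorem 2.1.** *For $k\ge1$ and $\psi\in E$,*
$$\mathfrak B^kH(\psi)=\sup_{\tau\in\mathcal T_k}J_\tau(\psi),\qquad S\mathfrak B^{k-1}H(\psi)=\sup_{\tau\in\mathcal T_k,\ \tau\ge1}J_\tau(\psi).\tag{2}$$
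*In particular, $\overline{\mathcal H}=\mathfrak B^{N_0}H(\delta_{\mathbf x},\mathbf y)$.*

The proof is in Appendix A. The second identity gives all the regularity we need.

**Lemma 2.2.** *For every $k\ge0$, the function $S\mathfrak B^kH$ is $c_R$-Lipschitz on $E$, and $\|\mathfrak B^kH\|_{\mathbb L(E)}\le2c$.*

**Proof.** If $\tau\ge1$, then $H(X_\tau,Y_\tau)$ is a function of the path from time $1$ onwards. By the Markov property,
$$J_\tau(x,y)=\int g(u,v)\,r(u,v,x,y)\,\lambda(du)\,\nu(dv),$$
where $|g|\le h$ and $g$ does not depend on $(x,y)$. Thus $J_\tau$ is bounded by $h$ and $hL_r$-Lipschitz on $\mathbb X\times\mathbb Y$. By (1) it is $c_R$-Lipschitz on $E$, and by (2) so is $S\mathfrak B^kH$. It follows that every $\mathfrak B^kH$ is $c$-Lipschitz, and it is bounded by $h\le c$. $\square$

## 3 Approximation results

We describe the two steps of the scheme of [4], with one estimate for each, and then state the error bound.

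### 3.1 First approximation

Let $X$ have law $\lambda$. Let $\widehat X$ be a quantization of $X$, that is, a random variable with values in a grid $\Gamma\subset\mathbb X$ of $N$ points. The grid contains $\mathbf x$, possibly with zero weight, and need not be optimal. Write $\lambda_N$ for the law of $\widehat X$ and $\epsilon_N=\|X-\widehat X\|_2$. Every bounded Lipschitz $\varphi$ satisfies
$$\Big|\int\varphi\,d\lambda-\int\varphi\,d\lambda_N\Big|\le L_\varphi\,\epsilon_N.\tag{3}$$
In particular, $z(x,y)=r(\lambda_N,\nu,x,y)$ satisfies $|z-1|\le L_r\epsilon_N$. We assume from now on that $L_r\epsilon_N<1$, so that $z>0$.

Define $\Phi_N$ as $\Phi$, with $\lambda_N$ in place of $\lambda$, and put
$$S_Nf(\psi)=\int f\big(\Phi_N(v,\psi),v\big)\,q(v,\psi)\,\nu(dv),\qquad\mathfrak B_Nf=\max\{H,S_Nf\}.$$
Here $q(\cdot,\psi)$ is either of the two probability densities
$$q(v,\psi)=\frac{r(\lambda_N,v,\psi)}{z(\psi)}\qquad\text{or}\qquad q(v,\psi)=\int\frac{r(\lambda_N,v,x,y)}{z(x,y)}\,\theta(dx).\tag{4}$$
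The computations in [4] use the first, while its definitions, read literally, give the second. We cover both. In either case, integration in $v$ gives
$$\int|r(\lambda_N,v,\psi)-q(v,\psi)|\,\nu(dv)\le\int|z(x,y)-1|\,\theta(dx)\le L_r\epsilon_N.\tag{5}$$

To avoid dividing by the observation density, we use the following inequality. If $\xi,\xi'$ are unit vectors of a normed space and $a,b\ge0$, then $a(\xi-\xi')=(a\xi-b\xi')+(b-a)\xi'$, so
$$a\|\xi-\xi'\|\le\|a\xi-b\xi'\|+|a-b|.\tag{6}$$

**Lemma 3.1.** *For every bounded Lipschitz $f$ on $E$,*
$$\|Sf-S_Nf\|_{\sup}\le(\bar r+2L_r)\,\epsilon_N\,\|f\|_{\mathbb L(E)}.$$

**Proof.** Fix $\psi$, omit the arguments $(v,\psi)$, and put $a=r(\lambda,v,\psi)$ and $b=r(\lambda_N,v,\psi)$. Then $a\Phi=r(\cdot,v,\psi)\lambda$ and $b\Phi_N=r(\cdot,v,\psi)\lambda_N$. If $\|\varphi\|_{\mathbb L}\le1$, the product $\varphi\,r(\cdot,v,\psi)$ is $(\bar r+L_r)$-Lipschitz. So (3) gives
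$$\|a\Phi-b\Phi_N\|_*\le(\bar r+L_r)\epsilon_N,\qquad|a-b|\le L_r\epsilon_N.$$
By (6), $a\|\Phi-\Phi_N\|_*\le(\bar r+2L_r)\epsilon_N$. By (5), $\int|a-q|\,d\nu\le2L_r\epsilon_N$. The claim follows from
$$|Sf(\psi)-S_Nf(\psi)|\le L_f\int a\,\|\Phi-\Phi_N\|_*\,d\nu+\|f\|_{\sup}\int|a-q|\,d\nu.\qquad\square$$

### 3.2 Second approximation

Let $(\Psi_t)$ be the Markov chain with kernel $S_N$ started at $\Psi_0=(\delta_{\mathbf x},\mathbf y)$. It lives in $\mathcal P(\Gamma)\times\mathbb Y$, which we regard as a subset of $\mathbb R^{N+n}$. Let $\widehat\Psi_t$ be a quantization of $\Psi_t$ on $M$ points of this set, with $\widehat\Psi_0$ deterministic.

We use only that $\widehat\Psi$ is adapted to a filtration for which $\Psi$ is Markov with kernel $S_N$. This holds for both methods considered in [4]. For marginal quantization, take the filtration of $\Psi$. For Markovian quantization, take that of the innovations driving both processes. Writing $\widehat{\mathbb E}_t=\mathbb E[\,\cdot\,|\,\widehat\Psi_t]$, the tower property gives, for bounded measurable $f$,
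$$\widehat{\mathbb E}_t[f(\Psi_{t+1})]=\widehat{\mathbb E}_t[S_Nf(\Psi_t)].\tag{7}$$

The output of the scheme is the number $\widehat V_0$ defined by
$$\widehat V_{N_0}=H(\widehat\Psi_{N_0}),\qquad\widehat V_t=\max\big\{H(\widehat\Psi_t),\ \widehat{\mathbb E}_t[\widehat V_{t+1}]\big\}.$$
Let $\eta_t=\|\Psi_t-\widehat\Psi_t\|_2$ be the $L_2$ quantization error for the Euclidean norm, and let $D_t=\mathbb E[d(\Psi_t,\widehat\Psi_t)]$. Since $\|\cdot\|_*$ is at most the $\ell^1$ norm of the weights, the Cauchy–Schwarz inequality gives
$$D_t\le\sqrt{N+1}\,\eta_t\le2\sqrt N\,\eta_t.\tag{8}$$

**Proposition 3.2.** *Let $P$ be a stochastic kernel on $E$. Put $U_{N_0}=H$ and, for $t<N_0$, put $C_t=PU_{t+1}$ and $U_t=\max\{H,C_t\}$. If the functions $C_t$ are Lipschitz, then*
$$|U_0(\Psi_0)-\widehat V_0|\le\sum_{t=1}^{N_0}\|PU_t-S_NU_t\|_{\sup}+\sum_{t=0}^{N_0-1}(c_H+2L_{C_t})D_t+c_HD_{N_0}.$$

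**Proof.** Let $e_t=\mathbb E|U_t(\Psi_t)-\widehat V_t|$, so that $e_{N_0}\le c_HD_{N_0}$. For $t<N_0$, comparing the two maxima gives
$$e_t\le c_HD_t+\mathbb E\big|C_t(\Psi_t)-\widehat{\mathbb E}_t[\widehat V_{t+1}]\big|.$$
Put $\Delta=C_t(\Psi_t)-C_t(\widehat\Psi_t)$. By (7),
$$C_t(\Psi_t)-\widehat{\mathbb E}_t[\widehat V_{t+1}]=\Delta-\widehat{\mathbb E}_t[\Delta]+\widehat{\mathbb E}_t\big[(PU_{t+1}-S_NU_{t+1})(\Psi_t)\big]+\widehat{\mathbb E}_t\big[U_{t+1}(\Psi_{t+1})-\widehat V_{t+1}\big].$$
Conditional expectation is an $L_1$ contraction and $\mathbb E|\Delta|\le L_{C_t}D_t$. Hence
$$e_t\le(c_H+2L_{C_t})D_t+\|PU_{t+1}-S_NU_{t+1}\|_{\sup}+e_{t+1}.$$
Summing over $t$ proves the claim. $\square$

The main result is now immediate.

**Theorem 3.3.** *Under (A1), B and D, if $L_r\epsilon_N<1$, then*
$$|\overline{\mathcal H}-\widehat V_0|\le(\bar r+2L_r)\,\epsilon_N\sum_{k=0}^{N_0-1}\|\mathfrak B^kH\|_{\mathbb L(E)}+(c_H+2c_R)\sum_{t=0}^{N_0-1}D_t+c_HD_{N_0}.\tag{9}$$
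*In particular,*
$$|\overline{\mathcal H}-\widehat V_0|\le2c\,(\bar r+2L_r)\,N_0\,\epsilon_N+3c\sqrt{N+1}\sum_{t=0}^{N_0}\eta_t.\tag{10}$$

**Proof.** Apply Proposition 3.2 with $P=S$. Then $U_t=\mathfrak B^{N_0-t}H$, and $U_0(\Psi_0)=\overline{\mathcal H}$ by Theorem 2.1. Lemma 2.2 gives $L_{C_t}\le c_R$, and Lemma 3.1 bounds the first sum. This proves (9). Lemma 2.2 and (8) then give (10). $\square$

For optimal grids and marginal quantization, the bound tends to zero as $M\to\infty$ and then $N\to\infty$, provided $X$ and the $\Psi_t$ are square integrable, as $L_2$ quantization presupposes. Indeed, the nearest-neighbour projections of a square integrable variable on the first points of a dense sequence converge to it in $L_2$, by dominated convergence.

### 3.3 Comparison with the original bounds

It remains to check that (9) implies the bound of [4]. In this subsection we adopt the hypotheses of that paper: Assumptions A–D and $2L_r\epsilon_N\le\min\{1,1/\delta\}$. Put $\rho=\bar r+L_r$. The constants of [4] are
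$$K_1=L_r(1+2\bar rL_r)+\delta\bar r\big[\bar r+L_r(2+2\delta\bar r)\big]$$
and the Lipschitz bounds supplied by its Lemma 3.8, denoted there by $L_{V_t^N}$:
$$\ell_{N_0}=2\sqrt N\,c_H,\qquad\ell_t=4\sqrt N\rho\big[(1+2\bar r)h+2\bar r\delta(1+2\bar r\delta)\,\ell_{t+1}\big]+2\sqrt N\,c_H.$$
Since $r(\lambda,\nu,x,y)=1$, we have $\bar r\ge1$ and $\delta\ge1$. Therefore $c_R\le\rho h$, and
$$K_1\ge\bar r+2L_r,\qquad\ell_t\ge2\sqrt N\,\big(c_H+6c_R+12\rho\,\ell_{t+1}\big)\quad(t<N_0).\tag{11}$$
Let $\overline{\mathcal H}_N=\mathfrak B_N^{N_0}H(\Psi_0)$ be the value after the first discretization.

**Corollary 3.4** (the main bound of [4], and its Theorem 3.7). *One has*
$$|\overline{\mathcal H}-\widehat V_0|\le K_1\epsilon_N\sum_{k=0}^{N_0-1}\|\mathfrak B^kH\|_{\mathbb L(E)}+\sum_{t=0}^{N_0}\ell_t\,\eta_t,$$
*and $|\overline{\mathcal H}-\overline{\mathcal H}_N|$ is at most the first term on the right.*

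**Proof.** The first claim follows from (8), (9) and (11). For the second, note that we never used that $\widehat\Psi_t$ takes finitely many values. We may thus take $\widehat\Psi=\Psi$, which gives $\eta_t=0$ and $\widehat V_0=\overline{\mathcal H}_N$. $\square$

By (11), $\ell_t\ge c_HN^{(N_0-t+1)/2}$, whereas the corresponding coefficient in (10) is $3c\sqrt{N+1}$ for all $t$.

Our proof bypasses the intermediate estimate of [4] for the second discretization alone. For completeness, we derive it from the same two tools.

**Proposition 3.5** (Theorem 3.9 of [4]). *One has $|\overline{\mathcal H}_N-\widehat V_0|\le\sum_{t=0}^{N_0}\ell_t\,\eta_t$.*

**Proof.** Fix $\psi,\psi'\in E$ and write $d=d(\psi,\psi')$. By (1), $|r(u,v,\psi)-r(u,v,\psi')|\le\rho d$. Since $z\ge1/2$, we also have $q(v,\psi)\le2r(\lambda_N,v,\psi)$. Hence (6) gives
$$q(v,\psi)\,\|\Phi_N(v,\psi)-\Phi_N(v,\psi')\|_*\le4\rho d.\tag{12}$$
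We claim that also
$$\int|q(v,\psi)-q(v,\psi')|\,\nu(dv)\le4\rho d.\tag{13}$$
For the first density in (4), this is (6) in $L_1(\nu)$ with $a=z(\psi)$ and $b=z(\psi')$. At Dirac masses, where the two densities agree, the same computation gives the bound $4L_r(|x-x'|+|y-y'|)$. So for measurable $|g|\le1$, the function
$$(x,y)\mapsto\int g(v)\,q(v,\delta_x,y)\,\nu(dv)$$
has $\mathbb L$-norm at most $1+4L_r\le4\rho$. Applying (1) and taking the supremum over $g$ proves (13) for the second density.

Together, (12) and (13) give $L_{S_Nf}\le4\rho\|f\|_{\mathbb L(E)}$. Now apply Proposition 3.2 with $P=S_N$, so that its first sum vanishes. Put $m_{N_0}=c_H$ and $m_t=c_H+2L_{C_t}$. Then $\|U_t\|_{\mathbb L(E)}\le h+m_t\le2m_t$, whence
$$m_t\le c_H+16\rho\,m_{t+1}.$$
By (11) and backward induction, $2\sqrt N\,m_t\le\ell_t$. The result follows from (8). $\square$

## 4 Example

The proof of Theorem 3.9 in [4] refers to Lemma 3.8 of that paper for the constants $L_{V_t^N}$, and we have accordingly taken them to be the numbers $\ell_t$. The notation might also suggest the *least* Lipschitz constants of $V_t^N=\mathfrak B_N^{N_0-t}H$. The following example shows that the bounds would then be false.

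Let $\mathbb X$ be a single point, so that $N=1$ and $\epsilon_N=0$. Take $\mathbb Y=\{-1,0,1\}$, $H(y)=|y|$, $\mathbf y=0$ and $N_0=2$. At each step, let $|Y_{t+1}|=1-|Y_t|$ with probability $7/8$ and $|Y_{t+1}|=|Y_t|$ otherwise, and choose the sign by a fair coin. All transition probabilities are positive, so Assumptions A–D hold with $\nu$ uniform.

Take $M=1$. The optimal quantizer of $Y_t$ is its mean $0$, so $\widehat V_0=0$. Moreover $\eta_0=0$, $\eta_1\le1$ and $\eta_2=\sqrt{14/64}\le1/2$. Since $V_1^N(\pm1)=1$ and $V_1^N(0)=7/8$, the value, and hence the error, is at least $7/8$. But the least Lipschitz constants of $V_1^N$ and $V_2^N$ are $1/8$ and $1$, which would bound the error by $1/8+1/2=5/8$.

## Appendix A: Proof of Theorem 2.1

We apply Snell's argument [10] to the filter. Start the chain with law $\theta\otimes\delta_y$, and let $\mathcal G_t=\sigma(Y_1,\dots,Y_t)$, with $\mathcal G_0$ trivial. Define the $\mathcal G_t$-measurable variables $\Pi_t=(\Theta_t,Y_t)$ by
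$$\Pi_0=\psi=(\theta,y),\qquad\Theta_{t+1}=\Phi(Y_{t+1},\Pi_t).$$

Suppose that $\Theta_t$ is the conditional law of $X_t$ given $\mathcal G_t$, as it is for $t=0$. By the Markov property, the conditional law of $(X_{t+1},Y_{t+1})$ given $\mathcal G_t$ is
$$r(u,v,\Pi_t)\,\lambda(du)\,\nu(dv)=\Phi(v,\Pi_t)(du)\;r(\lambda,v,\Pi_t)\,\nu(dv).$$
This disintegration shows that $\Theta_{t+1}$ is the conditional law of $X_{t+1}$ given $\mathcal G_{t+1}$. It also shows that $\mathbb E[f(\Pi_{t+1})\,|\,\mathcal G_t]=Sf(\Pi_t)$ for bounded measurable $f$. By induction, both facts hold for all $t$. Conditioning on $\mathcal G_t$ on each event $\{\tau=t\}$, we obtain
$$J_\tau(\psi)=\mathbb E[H(\Pi_\tau)]\qquad(\tau\in\mathcal T_k).$$

The bounded process $Z_t=\mathfrak B^{k-t}H(\Pi_t)$ satisfies
$$Z_k=H(\Pi_k),\qquad Z_t=\max\big\{H(\Pi_t),\ \mathbb E[Z_{t+1}\,|\,\mathcal G_t]\big\}.$$
It is therefore a supermartingale dominating $H(\Pi_t)$. For $s\in\{0,1\}$ and $\tau\in\mathcal T_k$ with $\tau\ge s$, optional stopping gives
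$$J_\tau(\psi)\le\mathbb E[Z_\tau]\le\mathbb E[Z_s].$$
Both inequalities are equalities when $\tau$ is the first $t\ge s$ with $Z_t=H(\Pi_t)$, because $Z_t=\mathbb E[Z_{t+1}\,|\,\mathcal G_t]$ on $\{s\le t<\tau\}$. Since $\mathbb E[Z_0]=\mathfrak B^kH(\psi)$ and $\mathbb E[Z_1]=S\mathfrak B^{k-1}H(\psi)$, this proves (2). $\square$

**Remark.** Theorem 2.2 of [4] also identifies $\overline{\mathcal H}$ with the value of an auxiliary control model. In that model the filter and observation evolve as $\Pi_t$ under every policy. A policy earns $H(\Pi_\tau)$, where $\tau$ is the first time it chooses to stop, or $N_0$ if it never does. These times are exactly the rules in $\mathcal T_{N_0}$, so the identity $J_\tau(\psi)=\mathbb E[H(\Pi_\tau)]$ proves that statement too.

## References

[1] V. Bally and G. Pagès. A quantization algorithm for solving multidimensional discrete-time optimal stopping problems. *Bernoulli* 9 (2003), 1003–1049.

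[2] V. Bally, G. Pagès and J. Printems. A quantization tree method for pricing and hedging multidimensional American options. *Math. Finance* 15 (2005), 119–168.

[3] Y. E. Demirci, A. D. Kara and S. Yüksel. Sensitivity to information channel and model perturbations in partially observable stochastic control. arXiv:2508.10658.

[4] B. de Saporta, F. Dufour and C. Nivot. Partially observed optimal stopping problem for discrete-time Markov processes. arXiv:1602.04609.

[5] A. D. Kara, E. Bayraktar and S. Yüksel. Near optimal approximations and finite memory policies for POMDPs with continuous spaces. arXiv:2410.02895.

[6] F. Le Gland and N. Oudjane. Stability and uniform approximation of nonlinear filters using the Hilbert metric and application to particle filters. *Ann. Appl. Probab.* 14 (2004), 144–187.

[7] G. Pagès and H. Pham. Optimal quantization methods for nonlinear filtering with discrete-time observations. *Bernoulli* 11 (2005), 893–932.

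[8] H. Pham, W. Runggaldier and A. Sellami. Approximation by quantization of the filter process and applications to optimal stopping problems under partial observation. *Monte Carlo Methods Appl.* 11 (2005), 57–81.

[9] R. D. Smallwood and E. J. Sondik. The optimal control of partially observable Markov processes over a finite horizon. *Oper. Res.* 21 (1973), 1071–1088.

[10] J. L. Snell. Applications of martingale system theorems. *Trans. Amer. Math. Soc.* 73 (1952), 293–312.
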